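# Optimal power for testing many linear hypotheses under a high-dimensional multivariate regression model with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general linear hypothesis in Gaussian multivariate regression when the response dimension, the number of constraints and the residual degrees of freedom grow proportionally. The noise covariance is unknown and unstructured, the dimension may exceed the sample size, and the alternative may have any rank. We determine the exact limiting power that the best of all tests can guarantee, as a function of the population spectrum and of the alignment between signal and noise. It is given by a Fredholm determinant, and it is approached by explicit tests of exact size. Regularized trace tests are minimax when the rank is unrestricted, but lose power against concentrated signals. Under a spiked covariance the answer has a closed form, which shows that undetectable latent factors can greatly lower the detection threshold.

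**Keywords:** MANOVA, Minimax power, Regularized tests, Factor models, Random matrix theory.

## 1 Introduction

Consider the model
$$\mathbf y_i=\mathbf B\mathbf x_i+\boldsymbol\varepsilon_i,\qquad i=1,\dots,N_0,$$
with independent $\mathcal N_p(0,\Sigma)$ errors and an $m\times N_0$ design $\mathbf X$ of rank $m$. Given an $m\times q$ matrix $\mathbf C$ of rank $q$, the problem is to test
$$H_0:\mathbf{BC}=0\quad\text{against}\quad H_a:\mathbf{BC}\ne0 .$$
When $p$ is comparable to $n=N_0-m$, the classical tests lose power or cease to exist. Regularized replacements include those of Bai and Saranadasa (1996), Li, Aue and Paul (2020) and Robinson and Latimer (2025).

Li, Aue, Paul and Peng (2024) treat spiked $\Sigma$ and fixed $q$. They group alternatives into equivalence classes according to how the signal is spread over the eigenspaces of $\Sigma$, and select Bayes and minimax members of a regularized family. They expressly leave aside optimality among all tests.

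We settle that question for general $\Sigma$ when $q$ is also comparable to $n$, as it is when a large group of predictors is tested jointly. In this regime the rank of the signal matters as well as its alignment.

The existing results for large $q$ are of two kinds. Bai et al. (2013) and He et al. (2021) analyze the likelihood ratio test, and Li (2025) analyzes and tunes a ridge-regularized largest root. These papers do not bound the power of other tests. Johnstone and Onatski (2020), the closest earlier work, obtain a power envelope for rank-one alternatives and $p\le n$, among tests based on the roots of the $F$-matrix. That restriction removes $\Sigma$ from the problem and excludes the regularized tests. Related limits for isotropic noise are given by Onatski, Moreira and Hallin (2013) and Du, Hu and Lepsveridze (2026).

Our main result, Theorem 3.2, gives the minimax power over each equivalence class, with no restriction on the test or on the rank. The tests are introduced in Section 2 and analyzed in Section 3. Section 4 treats the case where the class is unknown.

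The proof combines a truncated second moment with cycle statistics, a scheme developed by Janson (1995) and applied to spiked matrices by Banerjee and Ma (2022). The difficulty here is that the likelihood involves a spherical integral of full rank. We avoid evaluating it by conditioning on the sample eigenvalues and integrating by parts in the eigenvectors. The resulting problem resembles phase retrieval with an orthogonal design (Maillard et al., 2020). A matrix inequality then shows that the second moment is sharp at every finite rank.

## 2 Testing general linear hypotheses

### 2.1 Canonical form

Put $N=n+q$. An orthogonal transformation of the observations produces
$$Y=(M,0)+\Sigma^{1/2}Z,\qquad M=\mathbf{BC}[\mathbf C^T(\mathbf{XX}^T)^{-1}\mathbf C]^{-1/2},$$
where $Z$ is a $p\times N$ standard Gaussian matrix. There are $m-q$ further columns with unrestricted means. Define
$$S=MM^T/N,\qquad \Sigma_0=\Sigma+S,\qquad \Pi=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}.$$
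Let $W=Y^TY/N$, with eigenvalues $t_1\ge\dots\ge t_N$. Let $P$ project onto the first $q$ coordinates of $\mathbb R^N$, and put $P^\circ=P-(q/N)I$.

### 2.2 Cycle tests

Let $\hat\varphi_a$ be the orthonormal polynomial of degree $a$ for the empirical distribution of the $t_i$. For a word $\mathbf a=(a_1,\dots,a_j)$ of positive integers, of length $|\mathbf a|=j$, set
$$T_{\mathbf a}=(qn/N^2)^{-j/2}\,\mathrm{Tr}\big[\hat\varphi_{a_1}(W)P^\circ\cdots\hat\varphi_{a_j}(W)P^\circ\big].$$
The regularization parameter is a nonzero, finitely supported array $\Lambda=(\lambda_{\mathbf a})$, invariant under cyclic shifts and reversal of words. Write
$$T(\Lambda)=\sum_{\mathbf a}\frac{\lambda_{\mathbf a}T_{\mathbf a}}{2|\mathbf a|},\qquad \langle\Lambda,\Lambda'\rangle=\sum_{\mathbf a}\frac{\lambda_{\mathbf a}\lambda'_{\mathbf a}}{2|\mathbf a|},\qquad\|\Lambda\|^2=\langle\Lambda,\Lambda\rangle.$$
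Words of length one give centered Bartlett–Nanda–Pillai traces in which $(YY^T/N)^{-1}$ is replaced by a polynomial in $YY^T/N$. We call these *trace tests*.

The test $\delta(\alpha,\Lambda)$ rejects when $T(\Lambda)$ exceeds the upper $\alpha$ quantile obtained by replacing $P$ with a uniformly random projection of rank $q$, with randomization at ties. This is a rotation test (Langsrud, 2005). Under $H_0$ the law of $W$ is orthogonally invariant, so the size is exactly $\alpha$ for every $\Sigma$.

## 3 Asymptotic analysis

We use the following conditions.

**A1** $p/N\to\gamma\in(0,\infty)$ and $q/N\to\kappa\in(0,1)$. Put $\chi=(1-\kappa)/\kappa$.

**A2** $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\mathrm{Tr}\,S$ are bounded.

**A3** The spectral distribution of $\Sigma$ converges to $H$, and $\mathrm{Tr}[\Pi\Sigma_0^{b_1}\cdots\Pi\Sigma_0^{b_j}]$ converges for all $j\ge1$ and all integers $b_i\ge0$.

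**A4** With $\Psi(w)=\gamma\int\tau^2|w-\tau|^{-2}dH(\tau)$, the set $\{\sigma>0:\Psi(\sigma)=1\}$ is countable.

Condition A2 puts the signal on the local scale $\|M\|_F^2=O(\sqrt{pq})$. Given A2, condition A3 always holds along a subsequence. Since $\Psi$ is strictly convex on each gap of the support of $H$, condition A4 holds whenever $\Psi=\infty$ at all but countably many points of that support. This covers every finitely supported $H$, and every piecewise continuous density with finitely many zeros in its support.

The moments of $H$ and the limits in A3 form the *profile* $\mathfrak p$. Let $\mathcal C(\mathfrak p)$ be the class of parameter sequences that satisfy A2–A3 with this profile.

### 3.1 Spectral preliminaries

The spectral distribution of $W$ converges to a law $F$ (Silverstein and Bai, 1995). If $m_F$ is its Stieltjes transform, then $w(z)=-1/m_F(z)$ satisfies, for $\Im z>0$,
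$$z=\zeta(w):=w+\gamma\int\frac{\tau w}{w-\tau}\,dH(\tau).$$
For $\sigma>0$, let $F_\sigma$ be the compactly supported probability measure with Stieltjes transform
$$\frac{m_F(z)}{1+\sigma m_F(z)}=\frac1{\sigma-w(z)}.$$
It describes how a population component of variance $\sigma$ spreads over the sample spectrum (compare Ledoit and Péché, 2011). Put
$$\Omega=\{\sigma>0:\Psi(\sigma)>1\},\qquad k_\sigma(t)=\frac{|w(t)|^2}{|w(t)-\sigma|^2}.$$
The set $\Omega$ is open. Part (a) below is a variant of a result of Silverstein and Choi (1995).

**Lemma 3.1.** *(a) The function $w$ extends to $\Im z\ge0$ as the inverse of $\zeta$ on $\{\Im w\ge0,\ \Psi(w)\le1\}$. It is jointly continuous in $(z,H)$ for $H$ supported in a fixed compact subset of $(0,\infty)$.*

*(b) For $\sigma\in\Omega$, $dF_\sigma=k_\sigma\,dF$.*

*(c) Assume A4, and let $\mu$ be a finite measure with compact support in $(0,\infty)$. If $\int F_\sigma\,d\mu(\sigma)$ has a density in $L^2(F)$, then $\mu$ is carried by $\Omega$.*

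Let $\varphi_a$ be the orthonormal polynomials of $F$, and put $\psi_a(\sigma)=\int\varphi_a\,dF_\sigma$. Expanding the transform at infinity shows that $\psi_a$ is a polynomial whose coefficients are continuous in $H$. Define
$$\theta_{\mathbf a}=\chi^{j/2}\lim\mathrm{Tr}\big[\Pi\psi_{a_1}(\Sigma_0)\cdots\Pi\psi_{a_j}(\Sigma_0)\big],\qquad \omega^2=\sum_{\mathbf a}\frac{\theta_{\mathbf a}^2}{2|\mathbf a|}\in[0,\infty].$$

### 3.2 Power under local alternatives

Let $\xi_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.1 (Power of cycle tests).** *Under A1–A3, the power of $\delta(\alpha,\Lambda)$ converges to $\Phi(-\xi_\alpha+\langle\Lambda,\theta\rangle/\|\Lambda\|)$.*

A sequence of tests has *asymptotic level* $\alpha$ if its rejection probability has upper limit at most $\alpha$ along every null sequence satisfying A2.

**Theorem 3.2 (Optimal power among all tests).** *Assume A1, and let $\mathfrak p$ be a profile satisfying A4.*

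*(i) For every sequence of tests of asymptotic level $\alpha$, there is a sequence in $\mathcal C(\mathfrak p)$ along which the power has upper limit at most $\Phi(-\xi_\alpha+\omega)$.*

*(ii) For every $\epsilon>0$, some test $\delta(\alpha,\Lambda)$ has limiting power at least $\Phi(-\xi_\alpha+\omega)-\epsilon$ along every sequence in $\mathcal C(\mathfrak p)$.*

The tests in (i) need not be invariant, and may depend on $\mathfrak p$.

### 3.3 A determinant formula

Define a measure $\mu$ by $\int g\,d\mu=\lim\mathrm{Tr}[\Pi g(\Sigma_0)]$. Write $\Pi=\sum_b\ell_b\ell_b^T$ with orthogonal $\ell_b$ of decreasing length. Along a subsequence, $\ell_b^Tg(\Sigma_0)\ell_c\to\int g\,d\nu_{bc}$ for all $b,c$ and continuous $g$. Here $\nu=(\nu_{bc})$ is a nonnegative definite infinite matrix of measures, and $\mathrm{Tr}\,\nu\le\mu$.

Write $\nu(g)=\int g\,d\nu$. Since $\|\ell_b\|^2\le\mathrm{Tr}\,\Pi/b$, truncation gives
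$$\lim\mathrm{Tr}[\Pi g_1(\Sigma_0)\cdots\Pi g_j(\Sigma_0)]=\mathrm{Tr}[\nu(g_1)\cdots\nu(g_j)],\qquad j\ge2.\tag{3.1}$$
Bounded rank implies $\mu=\mathrm{Tr}\,\nu$. At the other extreme, we call the profile *diffuse* if $\nu=0$, that is, if $\|\Pi\|\to0$.

Put $h_a=\chi^{1/2}\nu(\psi_a)$ and $\mathcal K_d=\sum_{a\le d}h_a\otimes h_a$. Then
$$\mathrm{Tr}\,\mathcal K_d^{\,j}=\sum_{\mathbf a\in\{1,\dots,d\}^j}\theta_{\mathbf a}^2,\qquad j\ge2.\tag{3.2}$$
Hence $\|\mathcal K_d\|$ increases to a limit $\rho$ determined by the profile. Let $s_1=\sum_{|\mathbf a|=1}\theta_{\mathbf a}^2$.

**Proposition 3.1.** *Under A1–A4, $\omega<\infty$ if and only if $s_1<\infty$ and $\rho<1$. In that case $\mu$ is carried by $\Omega$. With*
$$k_\mu=\int k_\sigma\,d\mu(\sigma),\qquad h(t)=\int(k_\sigma(t)-1)\,d\nu(\sigma),\qquad\mathcal K=\chi\int h\otimes h\,dF,$$
*we have $\rho=\|\mathcal K\|$, $s_1=\chi\,\mathrm{Var}_F(k_\mu)$ and*
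$$2\omega^2=s_1-\mathrm{Tr}\,\mathcal K-\log\det(I-\mathcal K).$$
*If $\mu=\mathrm{Tr}\,\nu$, the first two terms cancel.*

For rank one this reads $\omega^2=-\frac12\log(1-\chi\,\mathrm{Var}_Fk_\mu)$. If $\gamma<1$, the part of this variance explained by the indicator of $\{t=0\}$ is $\mu(\mathbb R)^2(1-\gamma)/\gamma$. Keeping only that part gives the envelope of Johnstone and Onatski (2020). The remainder measures what regularization can gain.

### 3.4 Spiked noise covariance

**Corollary 3.1.** *Assume A1 and $\Sigma=I+DD^T$. Suppose that, up to a common rotation, $DD^T$ and $S$ are fixed matrices padded with zeros. Put $\Theta=DD^T+S$, and restrict $\Theta$ and $S$ to the smallest $\Theta$-invariant subspace containing the range of $S$. If $\|\Theta\otimes\Theta+\chi S\otimes S\|<\gamma$, then*
$$\omega^2=\frac12\log\frac{\det(\gamma I-\Theta\otimes\Theta)}{\det(\gamma I-\Theta\otimes\Theta-\chi S\otimes S)}.$$
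*Otherwise $\omega=\infty$.*

For example, take $\gamma=1/4$, $\kappa=1/2$ and a rank-one signal. The table gives the value of $\mathrm{Tr}\,S$ above which consistent detection is possible. The spike $1.4$ lies below the detectability threshold $1+\sqrt\gamma=1.5$.

| Signal direction | Roy's largest root | Best test |
|---|---|---|
| Orthogonal to the factors | 1.37 | 0.35 |
| Along a factor with spike 1.4 | 1.91 | 0.09 |

## 4 Selection of the regularization parameter

For a given profile one takes $\Lambda$ to be a truncation of $\theta$. Trace tests approach the power $\Phi(-\xi_\alpha+\sqrt{s_1/2})$. Since $\psi_1(\sigma)$ is a positive multiple of $\sigma$, we have $h_1=0$ only if $\nu=0$. So when $\omega<\infty$, trace tests suffice exactly for diffuse profiles.

**Proposition 4.1 (Minimax selection).** *Assume A1 and fix $H$ satisfying A4. Let $\mathfrak P$ be a convex, weakly compact set of finite measures on a compact subset of $(0,\infty)$. Over alternatives of any rank with this $H$ and with $\mu\in\mathfrak P$, the minimax limiting power among all tests of asymptotic level $\alpha$ is*
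$$\Phi\Big(-\xi_\alpha+\min_{\mu\in\mathfrak P}\sqrt{s_1(\mu)/2}\Big).$$
*It is approached by trace tests.*

**Proposition 4.2 (Adaptation).** *There is one test, of level $\alpha$ at every sample size and depending on no unknown quantity, whose power tends to one under A1–A3 whenever $\rho>1$.*

## 5 Discussion

Theorem 3.2 supplies a benchmark for any test of the general linear hypothesis in the proportional regime. Its converse is a worst-case statement within each class, as it must be when non-invariant tests are allowed. The proofs require Gaussian errors, a bounded population spectrum and $\kappa>0$. They do not cover diverging spikes or $q=o(N)$. We have not examined finite-sample power.

## Supplementary material

Constants $c$ may change from line to line.

### S.1 Proofs of Lemma 3.1 and Proposition 3.1

**Lemma 3.1(a).** We have $\Im\zeta(w)=(1-\Psi(w))\Im w$, so $\Psi(w(z))<1$ for $\Im z>0$. Also,
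$$\zeta(w)-\zeta(w')=(w-w')\Big(1-\gamma\int\frac{\tau^2\,dH}{(w-\tau)(w'-\tau)}\Big).\tag{S.1}$$
If $\Psi(w),\Psi(w')\le1$, the last factor vanishes only in the equality case of the Cauchy–Schwarz inequality, which forces $w=\bar w'$. So $\zeta$ is injective on the stated set.

Suppose $H_i\to H$, $\Im w_i\ge0$, $\Psi_i(w_i)\le1$ and $\zeta_i(w_i)\to z$. The $w_i$ are bounded, since $\zeta_i(w)=w+O(1)$ at infinity. Any limit point $w$ has $\Psi(w)\le1$ by Fatou's lemma. It satisfies $\zeta(w)=z$ because the integrands are bounded in $L^2(H_i)$ and hence uniformly integrable. Injectivity now gives the extension and its continuity.

**(b)** For $\sigma\in\Omega$, the transform $1/(\sigma-w)$ is bounded and continuous up to the real axis. So $F_\sigma$ has Lebesgue density $u_\sigma=\Im w/(\pi|w-\sigma|^2)$. Where $w\ne0$, $F$ has density $\Im w/(\pi|w|^2)$. The value $w=0$ can occur only at $t=0$, and then $k_\sigma(0)=0$.

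**(c)** Let $\Psi(\sigma)\le1$ and $z_y=\zeta(\sigma+iy)$ for $y>0$. By (a), the transform of $F_\sigma$ at $z_y$ equals $i/y$. By (S.1), $z_y-\zeta(\sigma)=iy(1-\Psi(\sigma)+o(1))$ as $y\downarrow0$.

If $\Psi(\sigma)<1$, it follows that $F_\sigma$ has an atom of mass $1-\Psi(\sigma)$ at $\zeta(\sigma)$. This point lies in the $F$-null set $\{t:w(t)\in\mathbb R\setminus\{0\}\}$. Hence $\mu\{\Psi<1\}=0$.

By A4, it remains to exclude an atom of $\mu$ at a point with $\Psi(\sigma)=1$. Such an atom would give $F_\sigma$ a density in $L^2(F)$, necessarily $k_\sigma$. Near $\zeta(\sigma)$ we have $u_\sigma^3\le c\,k_\sigma^2\,dF/dt$, and $u_\sigma$ is bounded elsewhere. So $u_\sigma\in L^3$, and its Poisson integral is $o((\Im z)^{-1/3})$ uniformly as $\Im z\downarrow0$. But $\Im z_y=y(\Psi(\sigma)-\Psi(\sigma+iy))\ge cy^3$, which contradicts the value $i/y$. ∎

**Proposition 3.1.** Suppose $s_1<\infty$. The compactly supported measure $\int F_\sigma\,d\mu$ has square-summable coefficients $\int\psi_a\,d\mu$, so it has a density in $L^2(F)$. By Lemma 3.1, $\mu$ is carried by $\Omega$ and the density is $k_\mu$. This is the only use of A4.

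The trace norm of $h(t)$ is at most $k_\mu(t)+\mu(\mathbb R)$, so $\mathcal K$ is trace class. We have $\int h\,dF=0$ and $\chi^{1/2}\int\varphi_ah\,dF=h_a$. Parseval's identity gives the formula for $s_1$, and shows that $\mathcal K_d\to\mathcal K$ in Hilbert–Schmidt norm. By (3.2),
$$2\omega^2=s_1+\sum_{j\ge2}\mathrm{Tr}\,\mathcal K^j/j.\tag{S.2}$$
The terms are nonnegative, and $\mathrm{Tr}\,\mathcal K^j\ge\|\mathcal K\|^j$ for even $j$. So the series converges exactly when $\|\mathcal K\|<1$. Finally, $\mathrm{Tr}\,\mathcal K=\chi\int(\mathrm{Tr}\,h)^2dF$. ∎

### S.2 A least favorable prior

Call $(H,\nu)$ *elementary* if $\nu$ is $r\times r$ with $r$ finite, has a bounded density with respect to $H$, and satisfies $\|\nu(1)\|<1$. It defines a profile through (3.1) and $\mu=\mathrm{Tr}\,\nu$. Call it *regular* if in addition $\nu$ is supported in a compact subset of $\Omega$.

**Lemma S.1.** *Every profile is a coordinatewise limit of elementary ones, with supports in a fixed compact subset of $(0,\infty)$ and with $\|\nu(1)\|$ bounded away from one. If A4 holds and $\omega<\infty$, they can be taken regular, with their values of $\omega$ converging to the given one.*

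*Proof.* Assume $\mu\ne0$, the other case being trivial. Let $\nu^{(r)}$ be the direct sum of the leading $r\times r$ block of $\nu$ and $r^{-1}(\mu-\mathrm{Tr}\,\nu)I_r$. Put $H_\epsilon=(1-\epsilon)H+\epsilon\mu/\mu(\mathbb R)$. Since $\|\nu(1)\|<1$ by A2, the pairs $(H_\epsilon,\nu^{(r)})$ prove the first claim.

For the second claim, also restrict $\nu^{(r)}$ to compact sets $K_r\uparrow\Omega$, and first keep $H$ fixed. All the functions involved are dominated by $k_\mu+\mu(\mathbb R)\in L^2(F)$, and the Hilbert–Schmidt norm of the second block carries a factor $r^{-1/2}$. Hence $h^{(r)}\to h\oplus0$ and $\mathrm{Tr}\,h^{(r)}\to k_\mu-\mu(\mathbb R)$ in $L^2(F)$. So $s_1$ converges, and $\mathcal K$ converges in Hilbert–Schmidt norm. As $\|\mathcal K\|<1$, (S.2) shows that $\omega$ converges.

Now fix $r$ and let $\epsilon\to0$. Since $\Psi_\epsilon\ge(1-\epsilon)\Psi$, the pair is eventually regular. By Lemma 3.1(a), $k_\sigma(t)$ converges uniformly for $\sigma\in K_r$ and bounded $t$, and $F$ converges weakly. So $\mathcal K$ and $\omega$ converge. ∎

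Fix an elementary pair. Choose $\Sigma_*=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$ with entries in the support of $H$, and bounded $r\times r$ matrices $g_l\ge0$, such that
$$p^{-1}\sum_l\delta_{\sigma_l}\to H,\qquad N^{-1}\sum_lg_l\delta_{\sigma_l}\to\nu.$$
Let $L$ be $p\times r$ with independent $\mathcal N(0,g_l/N)$ rows. With independent standard Gaussian matrices $Z$ and $G_0$, put
$$G=Z^TL+G_0(I-\nu(1))^{1/2},\qquad Y=O\Sigma_*^{1/2}ZE,$$
where $O$ is an independent Haar matrix in $O(p)$. We consider two laws for $E\in O(N)$.

- Under $\mathbb P_0$, $E$ is an independent Haar matrix.
- Under $\mathbb P_1$, given the other variables, $E$ is uniform subject to the span of its first $q$ columns containing the columns of $G$.

The law $\mathbb P_0$ is a mixture of null laws. To see that $\mathbb P_1$ is a mixture of alternatives, put $C_L=L^TL+I-\nu(1)$. Given $(O,L,G,E)$, the columns of $Y$ are independent Gaussian vectors with covariance
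$$O\Sigma_*^{1/2}(I-LC_L^{-1}L^T)\Sigma_*^{1/2}O^T.$$
The mean matrix is $O\Sigma_*^{1/2}LC_L^{-1}G^TE$, whose last $n$ columns vanish. In probability, $C_L\to I$, $G^TG/N\to I$ and $L^Tg(\Sigma_*)L\to\nu(g)$. So these random parameters obey the bounds in A2 with probability tending to one, and their profile converges in probability to that of $(H,\nu)$.

Under both laws, give the $m-q$ nuisance columns independent $\mathcal N(0,\|\Sigma_*\|I-\Sigma)$ means. These columns then carry no information.

Take a singular value decomposition $\Sigma_*^{1/2}Z=\sqrt N\,U(\mathrm{diag}\sqrt{t_i},0)V^T$, with the signs and the basis of the kernel chosen uniformly. Here $U$ has $\min(p,N)$ columns $u_i$, and $V\in O(N)$. Put $X=V^TG$, and let $\tilde P$ project onto the span of the first $q$ columns of $V^TE$. The following facts follow from the construction.

1. The law of $t$, and the law of $Y$ given $(t,\tilde P)$, are the same under $\mathbb P_0$ and $\mathbb P_1$.
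2. The statistics $T_{\mathbf a}$ can be computed with $(\mathrm{diag}\,t,\tilde P)$ in place of $(W,P)$.
3. Given $(t,U,X)$, $\tilde P$ is uniform under $\mathbb P_0$. Under $\mathbb P_1$ it is uniform subject to $\tilde PX=X$.
4. Given $(t,U)$, $X$ is centered Gaussian, and its rows $i$ and $j$ have covariance
$$\Gamma_{ij}=\mathbb 1_{i=j}(I-\nu(1))+\sqrt{t_it_j}\sum_l u_{il}u_{jl}\,g_l/\sigma_l .$$

Fix $c_0$ with $\mathbb P(t_1\le c_0)\to1$. On this event, $c^{-1}I\le\Gamma\le cI$.

Let $z_l^T$ be the $l$th row of $Z$, and fix $z$ with $\Im z>0$. The Sherman–Morrison formula and concentration of quadratic forms give $N^{-1}z_l^T(Z^T\Sigma_*Z/N-z)^{-1}z_l-m_F/(1+\sigma_lm_F)\to0$ in probability, uniformly in $l$. Therefore
$$\frac1N\sum_i\Gamma_{ii}\delta_{t_i}\to(I-\nu(1))F+\int F_\sigma\,d\nu(\sigma)\quad\text{weakly, in probability.}\tag{S.3}$$

### S.3 Proof of Theorem 3.1

**Lemma S.2.** *Let $A_1,\dots,A_s$ and $D_0=D_0^T$ be deterministic real $N\times N$ matrices with bounded norms and bounded traces. Suppose that normalized traces of words in $\{A_a,A_a^T\}$, and of powers of $D_0$, have limits, denoted by $\mathrm{tr}$. Let $D$ be a Haar orthogonal conjugate of $D_0$. Then the variables $\mathrm{Tr}[A_{a_1}D\cdots A_{a_j}D]$ converge jointly to a Gaussian law that depends only on these limits. For symmetric $A_a$, words of different lengths are uncorrelated in the limit, and words $\mathbf a,\mathbf b$ of length $j$ have covariance*
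$$(\mathrm{tr}\,D_0^2)^j\sum_{e=1}^j\sum_{\pm}\prod_{i=1}^j\mathrm{tr}(A_{a_i}A_{b_{e\pm i}}),$$
*with indices modulo $j$.*

*Proof.* For traceless matrices, the Gaussian fluctuations and their covariance are the real second order freeness theorem of Mingo and Popa (2013). By the Weingarten expansion (Collins and Śniady, 2006), the mean is $NQ_0+Q_1+O(1/N)$, where $Q_0$ and $Q_1$ are fixed polynomials in the normalized traces. Here $Q_0$ is the corresponding moment of free variables, which vanishes for an alternating product of traceless matrices.

In general, centering shifts each matrix by $O(1/N)I$. The first-order effects are bounded multiples of normalized traces of alternating centered words of odd length. These vanish in the limit by asymptotic freeness. The remaining effects are $O(1/N)$. ∎

Apply the lemma conditionally on $t$. It shows that the rotation distribution of $T(\Lambda)$ converges in probability to $\mathcal N(b,\|\Lambda\|^2)$, where $b$ depends only on $\Lambda,H,\gamma,\kappa$. This is also the null limit. It remains to show that the alternative shifts each $T_{\mathbf a}$ by $\theta_{\mathbf a}$.

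*Step 1: the shift is a continuous function of the profile.* Couple $Y$ with $Y^0=\Sigma^{1/2}Z$. For a word in $W$ and $P$, let $\Delta$ be the difference of its traces at $Y$ and at $Y^0$. The gradient of $\Delta$ in $Z$ has norm at most $c(1+\|Z\|/\sqrt N)^c\|M\|_F/N$. By the Gaussian Poincaré inequality, $\mathrm{Var}\,\Delta=O(1/N)$.

Expand $\mathbb E\Delta$ by Wick's formula. Each contraction raises the number of traces by at most one. So a term with $s$ contractions is $N^{-s}$ times a product of at most $s+1$ deterministic traces, at least one of which contains $M/\sqrt N$. Traces containing it have the form $\mathrm{Tr}[S\Sigma^{b_1}\cdots S\Sigma^{b_j}]$ and converge to linear combinations of profile coordinates. The others, at most $s$ in number, equal $\mathrm{Tr}\,\Sigma^b$, $q$ or $N$. Hence $\Delta$ converges in probability to a fixed polynomial in the profile.

Each $\hat\varphi_a$ is a combination of empirically centered monomials with convergent coefficients. For such monomials, the trace in $T_{\mathbf a}$ is $N$ times a polynomial in normalized traces of words. By Taylor's formula and tightness under the null, $T_{\mathbf a}(Y)-T_{\mathbf a}(Y^0)$ converges in probability to a continuous function of the profile. By Lemma S.1, it suffices to identify this function under $\mathbb P_1$ for elementary pairs.

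*Step 2: identification.* Put $\bar X=X(X^TX)^{-1/2}$ and $A_a=\mathrm{diag}\,\hat\varphi_a(t_i)$. By (S.3) and Gaussian concentration, $\bar X^TA_a\bar X\to\nu(\psi_a)$. Write
$$\tilde P-(q/N)I=(n/N)\bar X\bar X^T+D.$$
Given $(t,X)$, the matrix $D$ lives on the orthogonal complement of $X$, is orthogonally invariant there, and has bounded trace. Expanding the trace in $T_{\mathbf a}$ gives three kinds of terms.

- The term containing only $D$ has the null limit law, jointly in $\mathbf a$. This is Lemma S.2 applied to the compressions of the $A_a$.
- The term containing no $D$ tends to $(1-\kappa)^j\,\mathrm{Tr}[\nu(\psi_{a_1})\cdots\nu(\psi_{a_j})]$.
- Every other term has a factor $\bar X^TA_aD\cdots DA_{a'}\bar X$. Its entries are alternating traces in which one deterministic matrix has rank one. By Lemma S.2 they have the same limit as when that matrix is zero.

Dividing by $(\kappa(1-\kappa))^{j/2}$ gives the shift $\theta_{\mathbf a}$. ∎

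### S.4 The eigenvectors given the eigenvalues

From now on $(H,\nu)$ is regular. Put $k(t)=I_r+h(t)$. This function is continuous and positive definite, $\int k\,dF=I$, and the limit in (S.3) is $k\,dF$.

On $\{t_1\le c_0\}$, partition $\{1,\dots,N\}$ greedily into $O(N^{3/4})$ intervals $\mathcal I$, called blocks. Each block has at most $N^{1/4}$ indices, its eigenvalues differ by at most $N^{-1/2}$, and it does not mix zero and nonzero eigenvalues. Let $Q$ be block diagonal with independent Haar orthogonal blocks. Let $\mathbb L_t$ and $\tilde{\mathbb L}_t$ be the laws of $X$ and $QX$ given $t$.

**Lemma S.3.** *(a) $N^{-1}\sum_i\|\Gamma_{ii}-k(t_i)\|^2\to0$ in probability.*

*(b) On $\{t_1\le c_0\}$, $\mathrm{KL}(\mathbb L_t\|\tilde{\mathbb L}_t)\le cN^{3/4}$.*

Under regularity conditions on the spectrum, sharper results of type (a) are known (Lin and Pan, 2024).

*Proof.* Given $t$, the matrix $U$ has density proportional to $e^{-\mathcal H(U)}$, where $\mathcal H(U)=\frac N2\sum_it_iA_{ii}$ and $A=U^T\Sigma_*^{-1}U$. Let $\partial$ differentiate along the rotation of the pair $(u_i,u_j)$. For $B=U^TB_0U$ with $B_0$ fixed and symmetric,
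$$\partial B_{ii}=-\partial B_{jj}=2B_{ij},\qquad\partial B_{ij}=B_{jj}-B_{ii}.$$
Integration by parts gives $\mathbb E_t\,\partial f=N(t_i-t_j)\mathbb E_t[A_{ij}f]$. Taking $f=A_{ij}$ and $f=B_{ij}(B_{jj}-B_{ii})$ yields
$$\mathbb E_t(A_{jj}-A_{ii})=N(t_i-t_j)\,\mathbb E_tA_{ij}^2,\tag{S.4}$$
$$\mathbb E_t(B_{ii}-B_{jj})^2\le4\,\mathbb E_tB_{ij}^2+2\|B_0\|N|t_i-t_j|\,\mathbb E_t|A_{ij}B_{ij}|.\tag{S.5}$$

(a) Each entry of $\Gamma_{ii}$ is a constant plus $t_iB_{ii}$ for a bounded $B_0$, with this term absent if $t_i=0$. Sum (S.5), using $\|A\|_F^2+\|B\|_F^2\le cN$. For $\eta\ge1/N$ and $t_1\le c_0$,
$$\mathbb E_t\frac1{N^2}\sum_{i,j}\frac{\|\Gamma_{ii}-\Gamma_{jj}\|^2}{|t_i-t_j|+\eta}\le c,\tag{S.6}$$
with $c$ independent of $\eta$. Define
$$v_\eta(t)=\int\frac{dF(s)}{|t-s|+\eta},\qquad k^\eta(t)=\frac1{v_\eta(t)}\int\frac{k(s)\,dF(s)}{|t-s|+\eta}.$$
For fixed $\eta$, their empirical versions converge uniformly on $[0,c_0]$, by (S.3). For any $v>0$, Jensen's inequality and (S.6) give
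$$\limsup\mathbb E\Big[\frac1N\sum_i\|\Gamma_{ii}-k^\eta(t_i)\|^2;\,t_1\le c_0\Big]\le\frac cv+cF\{v_\eta\le v\}.$$
Apart from a possible atom at zero, $F$ has a continuous density on $(0,\infty)$. So $v_\eta\uparrow\infty$ $F$-almost everywhere as $\eta\downarrow0$. At such points $k^\eta\to k$, by continuity of $k$. Let $\eta\to0$ and then $v\to\infty$.

(b) By (S.4), $e_i=\mathbb E_tA_{ii}$ is monotone in $i$. Its oscillations over the blocks therefore sum to at most $\|\Sigma_*^{-1}\|$.

Let $Q$ act on $U$ through the blocks of nonzero eigenvalues. For fixed $Q$, the divergence of the law of $U$ from that of $UQ^T$ is $\mathbb E_t[\mathcal H(UQ)-\mathcal H(U)]$. Its average over $Q$ is
$$\frac N2\sum_{\mathcal I}\sum_{i\in\mathcal I}(t_i-\bar t_{\mathcal I})(\bar e_{\mathcal I}-e_i)\le cN\cdot N^{1/4}\cdot N^{-1/2},$$
where bars denote block averages.

Next compare $X$ given $(U=u,L)$ with $QX$ given $(UQ^T=u,L)$. Both are Gaussian with covariance $I\otimes(I-\nu(1))$. Since $\|\mathrm{diag}\sqrt t-Q(\mathrm{diag}\sqrt t)Q^T\|\le N^{-1/4}$, their means are at squared distance at most $cN^{1/2}\|L\|_F^2$. The chain rule, data processing and convexity of the divergence give (b). ∎

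### S.5 The second moment

For an $r\times r$ matrix $R$ with $\|R\|<1$, put $J(R)=-\frac12\log\det(I-RR^T)$.

**Lemma S.4.** *If $p_i>0$, $k_i\ge0$, $\sum p_ik_i\le I$ and $\|R_i\|<1$, then*
$$J\Big(\sum p_ik_i^{1/2}R_ik_i^{1/2}\Big)\le\Big\|\sum p_i\,k_i\otimes k_i\Big\|\sum p_iJ(R_i).$$

*Proof.* The function $f(x)=\{-\log(1-x^2)\}^{1/2}$ is even and vanishes at zero. It is convex, because on $(0,1)$ the inequality $f''\ge0$ reduces to $(1+x^2)f^2\ge x^2$. For the symmetric dilation $\hat R=\begin{pmatrix}0&R\\R^T&0\end{pmatrix}$ we have $\|f(\hat R)\|_F^2=4J(R)$.

Put $\hat k_i=k_i\oplus k_i$ and $\mathcal A(B_\cdot)=\sum p_i\hat k_i^{1/2}B_i\hat k_i^{1/2}$. An eigenvalue $\lambda$ of $\mathcal A(\hat R_\cdot)$, with unit eigenvector $x$, is the mean of a subprobability measure on the spectra of the $\hat R_i$. By Jensen's inequality, $f(\lambda)\le x^T\mathcal A(f(\hat R_\cdot))x$. Squaring and summing over an eigenbasis gives
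$$\|f(\mathcal A(\hat R_\cdot))\|_F^2\le\|\mathcal A(f(\hat R_\cdot))\|_F^2\le\|\mathcal A\mathcal A^*\|\sum p_i\|f(\hat R_i)\|_F^2,$$
where the adjoint is taken with respect to the weights $p_i$. Finally, $\mathcal A\mathcal A^*B=\sum p_i\hat k_iB\hat k_i$ acts on each of the four blocks of $B$ as $\sum p_ik_i\otimes k_i$. ∎

Put $\mathcal V=\int k\otimes k\,dF=I+\mathcal K/\chi$, which is nonnegative definite. Since
$$I-(1-\kappa)\mathcal V=\kappa(I-\mathcal K),\tag{S.7}$$
$\omega<\infty$ implies $(1-\kappa)\|\mathcal V\|<1$.

Let $k_{\mathcal I}$ be the average of $k(t_i)$ over a block, and let $X_{\mathcal I}$ be the corresponding rows of $X$. For $\epsilon_N\to0$ slowly enough, the following event $\mathcal G$ has probability tending to one:

- **(G1)** $t_1\le c_0$, and the averages of $k(t_i)$ and $k(t_i)\otimes k(t_i)$ are within $\epsilon_N$ of $I$ and $\mathcal V$;
- **(G2)** $\sum_i\|\Gamma_{ii}-k(t_i)\|^2\le\epsilon_NN$;
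- **(G3)** $\sum_{\mathcal I}\|X_{\mathcal I}^TX_{\mathcal I}-|\mathcal I|k_{\mathcal I}\|\le\epsilon_NN$;
- **(G4)** $(d\mathbb L_t/d\tilde{\mathbb L}_t)(X)\le\exp(N^{4/5})$.

Conditions (G2) and (G4) follow from Lemma S.3 and Markov's inequality. For (G3), the entries of $X_{\mathcal I}^TX_{\mathcal I}$ have conditional variance $O(|\mathcal I|)$, and $\sum|\mathcal I|^{1/2}=O(N^{7/8})$.

Let $\mathcal L$ be the density of $\mathbb P_1((t,\tilde P)\in\cdot\,;\mathcal G)$ with respect to the $\mathbb P_0$-law of $(t,\tilde P)$.

**Lemma S.5.** *If $\omega<\infty$, then $\limsup\mathbb E_0\mathcal L^2\le e^{\omega^2}$.*

*Proof.* For $b\ge2r$, the $r\times r$ corner of a Haar matrix in $O(b)$ has density $\beta_b\det(I-RR^T)^{(b-2r-1)/2}$ (Eaton, 1989, Chapter 7). Laplace's method gives $\beta_b\sim(b/2\pi)^{r^2/2}$. In particular, for fixed $s<1$,
$$\mathbb E\,e^{sbJ(R)}=\beta_b/\beta_{(1-s)b}=O(1)\qquad(b\to\infty).\tag{S.8}$$

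Given $t$, let $f_t$ be the density of the span of $X$, restricted to $\mathcal G$, with respect to the uniform law on $r$-dimensional subspaces. By fact 3, $\mathcal L$ is the average of $f_t$ over the $r$-dimensional subspaces of the range of $\tilde P$.

Two subspaces drawn independently from a common uniform $\tilde P$ have an orthogonally invariant joint law. Their principal cosines are the singular values of a corner of $O(q)$, whereas for independent subspaces they come from a corner of $O(N)$. Hence
$$\mathbb E_0\mathcal L^2=(\beta_q/\beta_N)\,\mathbb E\big[e^{nJ(R)};\mathcal G\cap\mathcal G'\big],\qquad R=\bar X^T\bar X',\tag{S.9}$$
where $(U',X')$ is a copy of $(U,X)$, conditionally independent given $t$. We split the expectation at a small constant $x_0$ and a large constant $x_1$.

*The range $J>x_1$.* Since $c^{-1}I\le\Gamma\le cI$, the span of $X$ has density at most $c^N$. Take $s\in(1-\kappa,1)$. By (S.8), the contribution is at most $c^Ne^{-(sN-n)x_1}$, which vanishes if $x_1$ is large.

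*The range $x_0<J\le x_1$.* By (G4), we may replace $\mathbb L_t\otimes\mathbb L_t$ by $\tilde{\mathbb L}_t\otimes\tilde{\mathbb L}_t$ at the cost of a factor $e^{o(N)}$, keeping (G1) and (G3). Blocks with fewer than $N^{1/8}$ indices contain $o(N)$ indices in all, so they contribute $o(1)$ to $R$. For the other blocks,
$$X_{\mathcal I}^TX'_{\mathcal I}=(X_{\mathcal I}^TX_{\mathcal I})^{1/2}R_{\mathcal I}(X'^T_{\mathcal I}X'_{\mathcal I})^{1/2},$$
where the $R_{\mathcal I}$ are independent corners of Haar matrices in $O(|\mathcal I|)$. Use (G3), the bound $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ and the Cauchy–Schwarz inequality to get
$$R=\sum p_{\mathcal I}k_{\mathcal I}^{1/2}R_{\mathcal I}k_{\mathcal I}^{1/2}+o(1),\qquad p_{\mathcal I}=\frac{|\mathcal I|}{(1+\epsilon_N)N}.$$
By (G1) and continuity of $k$, we have $\sum p_{\mathcal I}k_{\mathcal I}\le I$ and $\sum p_{\mathcal I}k_{\mathcal I}\otimes k_{\mathcal I}\to\mathcal V$.

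For fixed $x$, Lemma S.4 shows that $J(R)\ge x$ forces $\sum|\mathcal I|J(R_{\mathcal I})\ge N(x/\|\mathcal V\|-o(1))$. There are $o(N)$ blocks, so (S.8) with $s\uparrow1$ gives
$$\mathbb P(J(R)\ge x;\mathcal G\cap\mathcal G')\le\exp\{-Nx/\|\mathcal V\|+o(N)\}.$$
Since $n/N\to1-\kappa<1/\|\mathcal V\|$, a finite subdivision of $[x_0,x_1]$ shows that this range contributes $o(1)$.

*The range $J\le x_0$.* Put $\Xi=X^TX'/\sqrt N$ and $\mathcal V_N=N^{-1}\sum_{i,j}\Gamma_{ij}\otimes\Gamma'_{ij}$. For an $r\times r$ matrix $K$ with $\|K\|^2/N$ small, let $B=\Gamma^{1/2}(I\otimes K)\Gamma'^{1/2}$. Gaussian integration gives
$$\mathbb E[e^{\mathrm{Tr}K^T\Xi}\mid t,U,U']=\det(I-BB^T/N)^{-1/2}=\exp\big\{\tfrac12\langle K,\mathcal V_NK\rangle_F\,(1+O(\|K\|^2/N))\big\}.\tag{S.10}$$

Under (G1) and (G2), the terms of $\mathcal V_N$ with $i=j$ sum to $\mathcal V+o(1)$. For the other terms, note that the law of $U$ given $t$ is invariant under sign changes of its columns. After inserting random signs, each entry of $\sum_{i\ne j}\Gamma_{ij}\otimes\Gamma'_{ij}$ is a Rademacher quadratic form. Its matrix is the off-diagonal part of a Schur product of matrices of bounded norm, so it too has bounded norm. By the Hanson–Wright inequality, the off-diagonal part of $\mathcal V_N$ exceeds a small $\epsilon$ in norm with probability at most $ce^{-\epsilon^2N/c}$. In particular, $\Xi\Rightarrow\mathcal N(0,\mathcal V)$.

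Choose $\epsilon$ with $(1-\kappa+\epsilon)(\|\mathcal V\|+3\epsilon)<1$, and then choose $x_0$ small. The exceptional event contributes at most $ce^{Nx_0-\epsilon^2N/c}=o(1)$. Outside it and on $\mathcal G\cap\mathcal G'$, apply Chernoff's bound with (S.10) on a finite net of directions. This bounds the probability of $\|\Xi\|_F\ge y$ by
$$c_\epsilon\exp\{-y^2/(2\|\mathcal V\|+6\epsilon)\},\qquad y^2\le3x_0N.$$
On $\mathcal G\cap\mathcal G'\cap\{J\le x_0\}$ we have
$$\|\Xi\|_F^2=(1+o(1))N\|R\|_F^2\le3x_0N,\qquad nJ(R)\le(1-\kappa+\epsilon)\|\Xi\|_F^2/2.$$
So the integrand is uniformly integrable. Since $nJ(R)-(1-\kappa)\|\Xi\|_F^2/2\to0$ in probability, this range contributes $\det(I-(1-\kappa)\mathcal V)^{-1/2}+o(1)$.

Finally, $\beta_q/\beta_N\to\kappa^{r^2/2}$. By (S.7), the limit of (S.9) is $\det(I-\mathcal K)^{-1/2}=e^{\omega^2}$. ∎

### S.6 Proof of Theorem 3.2

Let $\theta^d$ be $\theta$ restricted to words whose length and letters are at most $d$, and put $\omega_d=\|\theta^d\|\uparrow\omega$. Part (ii) is Theorem 3.1 with $\Lambda=\theta^d$, or with any $\Lambda$ if $\theta=0$.

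For (i), assume $\omega<\infty$, and first take a regular pair. By Section S.3, the statistic $T=T(\theta^d)-b$ tends to $\mathcal N(0,\omega_d^2)$ under $\mathbb P_0$ and to $\mathcal N(\omega_d^2,\omega_d^2)$ under $\mathbb P_1$. Put $\mathcal L^*=\min\{e^{T-\omega_d^2/2},u\}$. Since $\mathbb E_0[\mathcal L\mathcal L^*]=\mathbb E_1\mathcal L^*+o(1)$, Lemma S.5 gives
$$\limsup_{u\to\infty}\limsup_N\mathbb E_0(\mathcal L-\mathcal L^*)^2\le e^{\omega^2}-e^{\omega_d^2}.$$
By fact 1, any test $\delta$ can be regarded as a randomized test based on $(t,\tilde P)$. If it has asymptotic level $\alpha$, then for every $\lambda>0$,
$$\mathbb E_1\delta\le\lambda\alpha+\mathbb E_0(\mathcal L^*-\lambda)_++\|\mathcal L-\mathcal L^*\|_{L^2(\mathbb P_0)}+o(1).$$
Take $\lambda=\exp(\omega_d\xi_\alpha-\omega_d^2/2)$. The first two terms then have limit at most $\Phi(-\xi_\alpha+\omega_d)$. Letting $u\to\infty$ and $d\to\infty$ gives $\limsup\mathbb E_1\delta\le\Phi(-\xi_\alpha+\omega)$.

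For a general profile, take the regular approximations of Lemma S.1, and metrize coordinatewise convergence. Each $\mathbb P_1$ is a mixture whose parameters concentrate near its own profile. So for every $i$ and all $N\ge N_i$, there is a parameter value with three properties:

- it satisfies A2, with bounds independent of $i$;
- its finite-sample profile is within $1/i$ of $\mathfrak p$;
- the power at it is at most $\Phi(-\xi_\alpha+\omega)+1/i$.

Take $N_i$ increasing, and use this value for $N_i\le N<N_{i+1}$. ∎

### S.7 Remaining proofs

**Corollary 3.1.** Here $H=\delta_1$, and $F$ is the Marčenko–Pastur law with mean and variance $\gamma$. Writing $t=1+\gamma+2\sqrt\gamma\cos\vartheta$, we have $w=1+\sqrt\gamma e^{i\vartheta}$. The orthonormal polynomials are $\varphi_a=\mathsf U_a+\gamma^{-1/2}\mathsf U_{a-1}$, where $\mathsf U_a=\sin((a+1)\vartheta)/\sin\vartheta$.

For $x=(\sigma-1)/\sqrt\gamma\in(-1,1)$, Lemma 3.1(b) gives $dF_\sigma=\frac2\pi\sin^2\vartheta\sum_bx^b\mathsf U_b\,d\vartheta$. Hence $\psi_a(\sigma)=\gamma^{-a/2}\sigma(\sigma-1)^{a-1}$, and this polynomial identity holds for all $\sigma$. In computing $\theta$ we may therefore take $h_a=\chi^{1/2}\gamma^{-a/2}S^{1/2}\Theta^{a-1}S^{1/2}$.

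On the stated subspace, no eigenspace of $\Theta$ is orthogonal to the range of $S$. So $\|\Theta\|\ge\sqrt\gamma$ implies $s_1=\infty$. Otherwise,
$$\mathcal K=\chi\,(S\otimes S)^{1/2}(\gamma I-\Theta\otimes\Theta)^{-1}(S\otimes S)^{1/2},$$
and Proposition 3.1 gives both assertions. ∎

**Proposition 4.1.** Let $\theta^d(\mu)$ now consist of the words of length one with letter at most $d$. It is linear and continuous in $\mu$. Let $\mu_d$ minimize its norm over $\mathfrak P$. Convexity gives $\langle\theta^d(\mu_d),\theta^d(\mu)\rangle\ge\|\theta^d(\mu_d)\|^2$ for all $\mu\in\mathfrak P$.

By Theorem 3.1, the weights $\theta^d(\mu_d)$ guarantee power $\Phi(-\xi_\alpha+\|\theta^d(\mu_d)\|)$. If they vanish, use $T_{(1)}$, whose limiting power is at least $\alpha$. By compactness, the norms increase to $\min\sqrt{s_1/2}$.

For the converse, apply Theorem 3.2(i) to the diffuse profile of a minimizing $\mu$. It is realized by a diagonal $\Pi$ with $r_N$ equal nonzero entries, where $r_N\to\infty$ and $r_N=o(N)$, placed at eigenvalues of $\Sigma_0$ distributed in proportion to $\mu$. ∎

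**Proposition 4.2.** Enumerate, with index $i\ge1$, the nonzero tuples $(g_1,\dots,g_d)$ of symmetric rational $r\times r$ matrices, over all $d$ and $r$. For even $j$, let $\Lambda^{i,j}$ give weight $\mathrm{Tr}[g_{a_1}\cdots g_{a_j}]$ to each word in $\{1,\dots,d\}^j$. Reject if $\delta(\alpha2^{-i}j^{-2},\Lambda^{i,j})$ rejects for some $i,j\le N$ with $d<\min(p,N)$. The level is at most $\alpha$.

The operators $\sum_ag_a\otimes h_a$ and $\sum_ag_a\otimes g_a$ are self-adjoint and $j$ is even, so
$$\frac{\langle\Lambda^{i,j},\theta\rangle}{\|\Lambda^{i,j}\|}\ge\frac{\|\sum_ag_a\otimes h_a\|^j}{r\sqrt{2j}\,\|\sum_ag_a\otimes g_a\|^{j/2}}.$$
If $\rho>1$, choose $d$ with $\|\mathcal K_d\|>1$, and choose the $g_a$ close in norm to the compact operators $h_a$. The right side then grows exponentially in $j$, while the normal quantile grows like $\sqrt{\log j}$. Apply Theorem 3.1 for fixed $j$, and then let $j\to\infty$. ∎
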